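# Learning Attribute Hierarchies in Cognitive Diagnosis Models from Polynomially Many Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cognitive Diagnosis Models (CDMs) explain item responses through binary latent attributes, which are often ordered by prerequisites. Ma, Ouyang and Xu proposed a penalized likelihood that selects the number $M_0$ of latent classes and the equalities among the item parameters. They proved its consistency for a fixed model, assuming a rate for the likelihood ratio. This paper gives a finite-sample theorem for the same estimator, without that assumption and under a weaker identifiability condition. Suppose that distinct parameters of an item differ by at least a constant $\Delta$. For GDINA-type items and every hierarchy, the original identifiability conditions are shown to give exact recovery from a sample polynomial in $M_0$, the test length, and the reciprocal of the smallest class proportion. When the parameters of each item are comparably spaced, the exponent of $M_0$ has order $\log(1/\Delta)$, which is optimal. The hierarchy is essential: for identifiable models on general sets of profiles, every method can require exponentially many subjects.

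## 1 Introduction

Cognitive Diagnosis Models (CDMs) describe a subject by the skills, or attributes, that the subject has mastered. A $Q$-matrix records the attributes on which each test item depends. An item has two success probabilities in the DINA model (Junker and Sijtsma, 2001) and may have many in the GDINA model (de la Torre, 2011). When some skills are prerequisites for others, only the profiles respecting this hierarchy occur (Templin and Bradshaw, 2014).

Ma, Ouyang and Xu (2021) proposed learning all of these structures together. They fit an unrestricted latent class model with one penalty that removes classes and another that merges item parameters. Their Theorem 3 states that the number of classes $M_0$, the parameters, and the equality pattern are estimated consistently. The model is held fixed, so the theorem does not say how many subjects a large hierarchy requires.

Several related guarantees are available. Chen et al. (2017) and Xu et al. (2026) recover the equality pattern in a fixed model. Gu and Xu (2019) let the number of candidate profiles diverge, with the $Q$-matrix given. Gu and Xu (2023) and Lyu and Gu (2025) study long tests on which individual subjects can be classified consistently. Under the conditions of Ma et al., however, two classes may differ on only three items.

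Quantitative results for general mixtures do not settle the question either. The bounds of Gordon et al. (2024) are exponential in $M_0$. Those of Anandkumar et al. (2012) and Bhaskara et al. (2014) depend on condition numbers of item blocks, which can be exponential here (Example 1). Work on noisy population recovery (Lovett and Zhang, 2015, 2017; De et al., 2016) concerns items with only two success probabilities.

In this paper, we show that a hierarchy makes models with multi-parameter items learnable from polynomially many subjects. Consider GDINA-type items satisfying the identifiability conditions of Ma et al. With tuning parameters that depend only on the sample size $N$, their estimator recovers the latent structure exactly with probability at least $1-1/N$ once

$$
N\ \ge\ (J/p)^{C}\,M_0^{\,C L\log(2H)\log(1/\Delta)}. \tag{1}
$$

Here $J$ is the test length, $p$ the smallest class proportion, and $\Delta$ the gap between distinct parameters of an item. The quantities $L,H\le1/\Delta$ measure the number and spacing of those parameters, and $C$ is an absolute constant. We also prove that the factor $\log(1/\Delta)$ in the exponent is necessary, and that no polynomial bound holds without the hierarchy.

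Section 2 describes the models. Section 3 presents the estimator and its theory, Section 4 treats the hierarchy and the $Q$-matrix, and Section 5 gives the lower bounds. Section 6 discusses limitations. The theorems are proved in the supplementary material.

## 2 Model Setup

We write $[K]=\{1,\dots,K\}$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Hierarchical Cognitive Diagnosis Models

We identify an attribute profile with the set $\alpha\subseteq[K]$ of mastered attributes. A hierarchy is a partial order on $[K]$, and $\downarrow\! k$ denotes attribute $k$ together with all its prerequisites. A model is *hierarchical* if its latent classes are exactly the down-sets, that is, the profiles that contain $\downarrow\! k$ whenever they contain $k$.

Let $\theta_{j\alpha}$ be the success probability of profile $\alpha$ on item $j$. The item is of *GDINA type*, with required set $q_j\subseteq[K]$, if $\theta_{j\alpha}$ depends only on $\alpha\cap q_j$ and is maximal exactly when $q_j\subseteq\alpha$. These are the item constraints of Gu and Xu (2019). They cover the DINA model and the usual monotone main-effect and all-effect models.

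An *anchor* for attribute $k$ is a GDINA-type item with $k\in q_j\subseteq\ \downarrow\! k$. Its success probability is maximal exactly when $k\in\alpha$. Its other success probabilities may depend on the prerequisites of $k$ in any way.

### 2.2 CDMs as Restricted Latent Class Models

A latent class model $G=(\pi,\Theta)$ with $M$ classes gives a response vector $R\in\{0,1\}^J$ the probability

$$
P_G(R)=\sum_{k=1}^M\pi_k\prod_{j=1}^J\theta_{jk}^{R_j}(1-\theta_{jk})^{1-R_j}.
$$

We observe $N$ independent responses from a true model $G^0$ with $M_0\ge2$ classes and $p=\min_a\pi^0_a>0$. Expectation within true class $a$ is written $E_a$.

The distinct values in row $j$ of $\Theta^0$ are the *levels* of item $j$. Fix $\Delta\in(0,1/3]$ such that all levels lie in $[\Delta,1-\Delta]$ and any two levels of one item differ by at least $\Delta$. Such a $\Delta$ exists whenever all entries of $\Theta^0$ lie in $(0,1)$. The indicator matrix $\Gamma$ has entries $\Gamma_{ja}=\mathbb I\{\theta^0_{ja}=\max_b\theta^0_{jb}\}$.

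## 3 Regularized Estimation Method

### 3.1 The Estimator and a Motivating Example

Let $M\ge M_0$ and let $l_N$ be the log-likelihood. Up to an additive constant, the objective of Ma et al. is

$$
l_N(G)-\lambda_1\mathcal P_1(G)-\lambda_2\mathcal P_2(G), \tag{2}
$$

where

$$
\mathcal P_1(G)=\sum_{k=1}^M\log\frac{\max(\pi_k,\rho)}{\rho},\qquad
\mathcal P_2(G)=\sum_{j=1}^J\ \sum_{k<l:\ \pi_k,\pi_l>\rho}\min(|\theta_{jk}-\theta_{jl}|,\tau).
$$

The two penalties come from Gu and Xu (2019) and Shen et al. (2012). We let $\Theta$ range over $[0,1]^{J\times M}$, so a maximizer $\hat G$ exists by upper semicontinuity. Class $k$ is *selected* if $\hat\pi_k>\rho$.

Identifiability proofs for CDMs invert blocks of items containing one anchor per attribute. The next example shows why quantifying those proofs directly gives an exponential bound.

**Example 1.** Take the linear hierarchy $1\to\cdots\to K$, with classes $b=0,\dots,K$, and one anchor per attribute. Let $\theta_{kb}$ be $0.9$ for $b\ge k$, $0.7$ for $b=k-1$, and $0.3$ otherwise. Let $\Phi_b$ be the product law with success probability $0.9$ on items $k\le b$ and $0.3$ on the rest.

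Class $b<K$ has law $\frac13\Phi_b+\frac23\Phi_{b+1}$, and class $K$ has law $\Phi_K$. A statistic with mean one in class $K$ and mean zero in the other classes therefore has mean $(-2)^K$ under $\Phi_0$. Its supremum norm is at least $2^{M_0-1}$.

We will repair such blocks by giving each a random share of a third set of anchors. The hierarchy isolates a class from nearby classes, and the added items isolate it from distant ones.

### 3.2 Theoretical Properties

Following Gu and Xu (2019), Ma et al. assume the two conditions below, together with a third condition on the absent profiles.

- **(I1)** There are disjoint item sets $S_1,S_2$ on each of which $\Gamma$ has distinct columns, and the two sets induce the same coordinatewise order on the classes.
- **(I2)** Any two distinct classes that are comparable in this order differ in a row of $\Gamma$ outside $S_1\cup S_2$.

We need only the following condition.

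- **(I)** There is an item set $B$ such that any two columns of $\Gamma$ differ in at least one row inside $B$ and at least two rows outside $B$.

Conditions (I1) and (I2) imply (I) with $B=S_2$, because columns that differ in exactly one row of $S_1$ are comparable.

For a hierarchical model with GDINA-type items, the columns of $\downarrow\! k$ and $\downarrow\! k\setminus\{k\}$ differ exactly on the anchors for $k$. Hence (I) gives three anchors per attribute. Conversely, three anchors per attribute give (I1) and (I2), on taking $S_1$ and $S_2$ to be the first and second anchors. For these models the conditions are therefore equivalent.

To quantify identifiability, define for an item set $S$ and a vector $v\in\mathbb R^{M_0}$

$$
\|v\|_S=\min\{\|f\|_\infty:\ f\text{ depends only on }(R_j)_{j\in S},\ \ E_bf=v(b)\text{ for all }b\},
$$

with $\min\emptyset=\infty$. Put $\kappa(S)=\max_a\|\mathbf e_a\|_S$, where the $\mathbf e_a$ are the unit vectors.

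**Definition 1.** The *isolation constant* $\kappa\in[1,\infty]$ is the least number with the following property. For each class $a$ there is an item set $B$ with $\kappa(B)\le\kappa$ such that, for each $b\ne a$, some item $j\notin B$ satisfies

$$
\theta^0_{jb}\ne\theta^0_{ja}\qquad\text{and}\qquad\kappa(B^c\setminus\{j\})\le\kappa.
$$

We set $\kappa=\infty$ if there is no such number, and write $\omega=24M_0^2\kappa^4/(p^2\Delta)$.

**Theorem 1 (stable identifiability).**

(a) *Condition (I) implies $\kappa<\infty$.*

(b) *Suppose $\kappa<\infty$. Let $G'$ be any latent class model with $M_0$ classes, zero proportions being allowed, and let $\epsilon=\|P_{G'}-P_{G^0}\|_1$. If $\omega\epsilon<\Delta/2$, then after relabeling*

$$
|\theta'_{ja}-\theta^0_{ja}|\le\omega\epsilon,\qquad|\pi'_a/\pi^0_a-1|\le\omega\epsilon\qquad\text{for all }j,a.
$$

*In particular, every model with fewer than $M_0$ classes is at $\ell_1$ distance at least $\Delta/(2\omega)$ from $P_{G^0}$.*

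The next theorem is the main step toward (1). Choose three anchors per attribute. Among these $3K$ items, let $L$ be the largest number of levels, and let $H$ be the largest ratio of an item's range of levels to its smallest gap. Then $2\le L\le H+1\le1/\Delta$, and equally spaced levels give $H=L-1$.

**Theorem 2 (polynomial stability).** *In a hierarchical model with three anchors per attribute, whatever the other items are,*

$$
\kappa\le M_0^{\,CL\log(2H)\log(1/\Delta)}.
$$

We now turn to the estimator. Put $D=10MJ\log N$ and $\Lambda=\log\{D/(MN\rho)\}$.

**Theorem 3 (finite-sample consistency).** *Suppose $\kappa<\infty$, $N\ge3$ and $M\ge M_0$. Let the tuning parameters satisfy*

$$
\rho\le 1/N,\qquad \Lambda\ge3M_0\log(6M\omega/\Delta), \tag{T1}
$$

$$
12D\le\lambda_1\le\min\left\{\frac{\sqrt{ND}}{2M_0\omega},\ \frac{N\Delta^2}{512M_0\omega^2|\log\rho|}\right\}, \tag{T2}
$$

$$
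\lambda_2\ge\frac{12\sqrt{ND}}{\Delta},\qquad12\omega\sqrt{D/N}\le\tau\le\frac\Delta2,\qquad JM_0^2\lambda_2\tau\le\lambda_1\Lambda. \tag{T3}
$$

*Then, with probability at least $1-1/N$, every maximizer of (2) selects exactly $M_0$ classes. After relabeling, for all $j$ and all $a,b\in[M_0]$,*

$$
\max\big(|\hat\theta_{ja}-\theta^0_{ja}|,\ |\hat\pi_a/\pi_a^0-1|\big)\le6\omega\sqrt{D/N},
\qquad
\operatorname{sign}(\hat\theta_{ja}-\hat\theta_{jb})=\operatorname{sign}(\theta^0_{ja}-\theta^0_{jb}).
$$

*Thus the equality pattern and $\Gamma$ are recovered exactly. Moreover, the choice*

$$
M=\lceil N^{1/10}\rceil,\quad\rho=N^{-4M},\quad\lambda_1=N^{1/2},\quad\lambda_2=N^{3/4},\quad\tau=N^{-1/3} \tag{3}
$$

*satisfies all the requirements whenever $N\ge\{J\kappa/(p\Delta)\}^C$.*

**Remark 1.** Ma et al. suggest $\rho=N^{-d}$, $\lambda_1=N^{1/2-\epsilon_1}$, $\lambda_2=N^{1/2+\epsilon_2}$ and $\tau=N^{-\epsilon_3}$, with $d\ge1$, $\epsilon_1,\epsilon_2>0$ and $\epsilon_1+\epsilon_2<\epsilon_3<1/2$. For a fixed model and fixed $M$, all these choices satisfy (T1)–(T3) for large $N$. Their conclusions then follow from (I) alone, without their Assumption 1 on the likelihood ratio.

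## 4 Recovering Latent Hierarchies and the $Q$-matrix

Ma et al. read the attributes from the order among the columns of the estimated $\Gamma$. Theorems 2 and 3 give this procedure a polynomial guarantee.

**Corollary 1.** *Consider a hierarchical model with GDINA-type items that satisfies (I1) and (I2). Use the tuning (3) and suppose that (1) holds. With probability at least $1-1/N$, the estimator exactly recovers $M_0$, the equality pattern, $K$, the hierarchy, and each $q_j$ completed by its prerequisites, up to relabeling of the attributes.*

*Proof.* Since $1/\Delta\le M_0^{\log_2(1/\Delta)}$, Theorem 2 and (1) give the sample size required in Theorem 3. It remains to read the structure from $\Gamma$, which is an instance of Birkhoff's (1937) representation.

Because every attribute has an anchor, $\Gamma_{\cdot\alpha}\le\Gamma_{\cdot\beta}$ holds exactly when $\alpha\subseteq\beta$. The immediate predecessors of a down-set arise by deleting one maximal element. The classes with exactly one immediate predecessor are therefore the $K$ sets $\downarrow\! k$, and their order is the hierarchy. A class contains $k$ exactly when it contains $\downarrow\! k$. Finally, the least class with $\Gamma_{j\alpha}=1$ is $\bigcup_{k\in q_j}\!\downarrow\! k$. ∎

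The completion is unavoidable, since adding prerequisites to $q_j$ gives another valid required set for the same item.

## 5 Lower Bounds

**Theorem 4.**

(a) *Let $w\ge1$ and $\Delta\le1/3$. There are two hierarchical DINA models, with three anchors per attribute, $J=3w+3$ and $p\ge2^{-w-1}$, that have $2^w$ and $2^w+1$ classes. Any method that finds $M_0$ with probability at least $3/4$ under both needs $N\ge2(3\Delta)^{-w}$.*

(b) *Let $n\ge1$. There are two models with GDINA-type items on general sets of profiles, both satisfying (I1) and (I2), with*

$$
M_0=2n+1,\qquad J=4n+3,\qquad p\ge1/(5M_0),\qquad\Delta=1/20,
$$

*and at most four levels per item. Any method that finds the equality pattern with probability at least $3/4$ under both needs $N\ge2^{n-1}$.*

To compare part (a) with (1), take $m\ge3$ and $\Delta\le1/9$. Consider the models of Theorem 2 with $M_0\le m$, $J\le3m$, $p\ge1/(2m)$, and $H$ bounded by a constant. The minimax sample size for recovering $M_0$ and the equality pattern over this family is

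$$
m^{\Theta(\log(1/\Delta))},
$$

and the estimator of Ma et al. attains this order of exponent. Part (b) shows that (I1), (I2) and a constant gap do not by themselves give a polynomial bound.

## 6 Discussion

We have shown that the conditions which identify a hierarchical CDM with GDINA-type items also make it learnable from polynomially many subjects. The estimator needs no knowledge of the anchors or of the number of attributes.

The results have several limits. Like the theorem of Ma et al., ours concerns a global maximizer and gives no guarantee for the EM algorithm. Conditions (T1)–(T3) include their suggested tuning sequences, but not every sequence their theorem allows. The absolute constants are not optimized, so (3) is not a practical recommendation. The exponent in (1) is shown to have optimal order only for bounded $H$, and we do not know whether its dependence on $L$ and $H$ is necessary.

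## Supplementary Material

We write $m=M_0$ and drop the superscript $0$ from the true parameters. Products of vectors indexed by classes are entrywise. The quantity $\|v\|_S$ is homogeneous and subadditive in $v$, nonincreasing in $S$, and at least $\max_b|v(b)|$. Conditional independence gives

$$
\|vv'\|_{S\cup T}\le\|v\|_S\|v'\|_T\qquad\text{for disjoint }S,T. \tag{4}
$$

### S1 Proof of Theorem 1

**Part (a).** We use the triangularization of Xu (2017). Suppose $\Gamma$ has distinct columns on $S$. Put

$$
Z_a=\{j\in S:\Gamma_{ja}=0\},\qquad\phi_a=\prod_{j\in Z_a}\big(\max_c\theta_{jc}-R_j\big).
$$

Then $E_b\phi_a\ne0$ exactly when $Z_a\subseteq Z_b$. Ordering the classes by $|Z_a|$ makes the matrix $(E_b\phi_a)$ triangular with nonzero diagonal, so $\kappa(S)<\infty$. Under (I) this applies to $B$ and to every $B^c\setminus\{j\}$, and any two classes differ on an item outside $B$.

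**Part (b).** The argument is a quantitative simultaneous diagonalization, in the spirit of Anandkumar et al. (2012). Let $E_k'$ denote expectation in class $k$ of $G'$. Put

$$
\xi=2m\kappa^3\epsilon/p,\qquad\zeta=4m\xi/\Delta,
$$

so that $3\kappa\zeta/p=\omega\epsilon<\Delta/2$.

Fix $a$, take $B$ from Definition 1, and let $A=B^c$. Both $\kappa(A)$ and $\kappa(B)$ are at most $\kappa$. Choose functions $f_b$ of the items in $A$ and $g_b$ of the items in $B$, bounded by $\kappa$, whose vectors of true class means are $\mathbf e_b$.

Define $W_{bk}=\pi'_kE'_kg_b/\pi_b$. The absolute row sums of $W$ are at most $\kappa/p$. For a function $\phi$ of the items in $A$, comparing the means of $g_b\phi$ under the two models gives

$$
\Big|\sum_kW_{bk}E'_k\phi-E_b\phi\Big|\le\kappa\epsilon\|\phi\|_\infty/p.
$$

Let $Y_{kc}=E'_kf_c$. In the maximum row sum norm, $\|WY-I\|\le m\kappa^2\epsilon/p\le1/2$ and $\|Y\|\le m\kappa$. Hence $X=W^{-1}=Y(WY)^{-1}$ exists and $\|X\|\le2m\kappa$. It follows that

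$$
\Big|E'_k\phi-\sum_bX_{kb}E_b\phi\Big|\le\xi\qquad\text{whenever }\|\phi\|_\infty\le\kappa. \tag{5}
$$

Suppose $j\in A$ and $\kappa(A\setminus\{j\})\le\kappa$. Apply (5) to $\phi=f\cdot(R_j-\theta'_{jk})$, where $f$ uses only $A\setminus\{j\}$, is bounded by $\kappa$, and has class means $\mathbf e_b$. Since $E_k'\phi=0$,

$$
|X_{kb}|\,|\theta_{jb}-\theta'_{jk}|\le\xi\qquad\text{for all }k,b. \tag{6}
$$

Call $k$ *attached* if $|X_{ka}|>2\xi/\Delta$. An attached index exists, because $\sum_kW_{ak}X_{ka}=1$ forces $\max_k|X_{ka}|\ge p/\kappa>\zeta\ge 2\xi/\Delta$.

Let $k$ be attached. For $b\ne a$, take the item $j$ of Definition 1. By (6), $|\theta_{ja}-\theta'_{jk}|\le\Delta/2$. Thus $|\theta_{jb}-\theta'_{jk}|\ge\Delta/2$, and (6) gives $|X_{kb}|\le2\xi/\Delta$. Together with (5) for $\phi=1$, this yields

$$
\|X_{k\cdot}-\mathbf e_a\|_1\le\xi+4(m-1)\xi/\Delta\le\zeta. \tag{7}
$$

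Multiplying by $W$ gives $\|\mathbf e_k-W_{a\cdot}\|_1\le\zeta\kappa/p<1$. Distinct unit vectors are at distance two, so the attached index $k$ is unique.

For $j\in A$, (5) and (7) give $|\theta'_{jk}-\theta_{ja}|\le2\zeta$. To treat $B$, note that (5), (7) and uniqueness give $|E'_lf_a-\mathbb I\{l=k\}|\le2\zeta$ for every $l$. If $\psi$ uses only $B$ and $\|\psi\|_\infty\le1$, comparing the means of $f_a\psi$ therefore gives

$$
|\pi'_kE'_k\psi-\pi_aE_a\psi|\le2\zeta+\kappa\epsilon\le3\zeta.
$$

Taking $\psi=1$ and $\psi=R_j-\theta'_{jk}$ bounds both $|\pi_k'/\pi_a-1|$ and $|\theta'_{jk}-\theta_{ja}|$, for $j\in B$, by $3\zeta/p\le\omega\epsilon$.

Any two true classes differ by at least $\Delta$ on some item, and $\omega\epsilon<\Delta/2$. The map $a\mapsto k$ is therefore a bijection. All proportions of $G'$ are then positive, which proves the last assertion. ∎

### S2 Proof of Theorem 2

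All items in this section are among the $3K$ chosen anchors. Put

$$
t=4L\lceil\log(4m)\rceil,\qquad I=\lceil10\log_2(1/\Delta)\rceil.
$$

Both $e^{-t/(4L)}$ and $e^{-t/8}$ are at most $1/(4m)$.

In the three lemmas, a class $a$ is fixed, and $V_b$ is the set of items with $\theta_{jb}\ne\theta_{ja}$. Given a level $s_j\ne\theta_{ja}$ of item $j$, define

$$
y_j(b)=\frac{\theta_{jb}-\theta_{ja}}{s_j-\theta_{ja}},\qquad y^U=\prod_{j\in U}y_j.
$$

Replacing $\theta_{jb}$ by $R_j$ shows that $\|y^U\|_U\le\Delta^{-|U|}$.

The first lemma adapts the truncated inclusion–exclusion formula of De et al. (2016).

**Lemma 1.** *Let $F$ be an item set and $\mathcal T$ a set of classes. Suppose each $b\in\mathcal T$ has $|V_b\cap F|\le d$, and has $\theta_{jb}=s_j$ for some $j\in F$. Then there is a family $\mathcal U$ of subsets of $F$ such that $h=\sum_{U\in\mathcal U}(-1)^{|U|}y^U$ equals one at $a$ and zero on $\mathcal T$, and*

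$$
\sum_{U\in\mathcal U}x^{|U|}\le m(1+x)^d\qquad\text{for all }x>0.
$$

*Proof.* Let $\mathcal U$ consist of the empty set and all subsets of the sets $V_b\cap F$, $b\in\mathcal T$. The bound and $h(a)=1$ are immediate. For $b\in\mathcal T$, only subsets of $V_b\cap F$ contribute to $h(b)$. Hence $h(b)=\prod_{j\in V_b\cap F}(1-y_j(b))=0$. ∎

The second lemma limits the power of $1/\Delta$ needed for long products. The idea of expressing high-order moments through moments of logarithmic order appears in Chen and Moitra (2019).

**Lemma 2.** *For $U\subseteq F$, we have $\|y^U\|_F\le\Delta^{-t}(3LH)^{|U|}$.*

*Proof.* Let the $\sigma_j$ be independent, each uniform on the set of values of $y_j$. Put $\mu_j=\mathbb E\sigma_j$ and $z_j=y_j-\mu_j$. The values of $y_j$ lie in an interval of length at most $H$ containing zero, so $|\mu_j|\le H$ and $|\sigma_j-\mu_j|\le H$. Also $z_j(b)=(\theta_{jb}-\bar\theta_j)/(s_j-\theta_{ja})$, where $\bar\theta_j$ is the average level. Hence $\|z^U\|_F\le\Delta^{-|U|}$.

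Put $x=2LH$ and $\Xi=\max_{U\subseteq F}x^{-|U|}\|z^U\|_F\in[1,\infty)$. Let $U_*$ attain the maximum, and let $d=|U_*|$. The random vector $\prod_{j\in U_*}(y_j-\sigma_j)$ has mean $z^{U_*}$. The event $\mathcal N$ that it is nonzero has probability at most $m(1-1/L)^d$. Therefore

$$
z^{U_*}=\sum_{U\subseteq U_*}\mathbb E\Big[\mathbb I_{\mathcal N}\prod_{j\in U_*\setminus U}(\mu_j-\sigma_j)\Big]z^U,
$$

and taking norms gives

$$
\Xi x^d\le me^{-d/L}\,\Xi\,(x+H)^d\le\Xi x^d\,me^{-d/(2L)}.
$$

Thus $d\le2L\log m\le t$, and so $\Xi\le\Delta^{-t}$. Expanding $y^U=\prod_{j\in U}(z_j+\mu_j)$ gives $\|y^U\|_F\le\Xi(x+H)^{|U|}$, which proves the lemma. ∎

The third lemma removes distant classes. It combines the dyadic subsampling used for probabilistic polynomials (Beigel et al., 1991; Tarui, 1993; Bhandari et al., 2018) with a bounded test of the kind used by Lovett and Zhang (2015).

**Lemma 3.** *For every item set $T$ there is a vector $v$ with*

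$$
v(a)=1,\qquad\|v\|_T\le2\Delta^{-t}(2H)^{3tI},\qquad|v(b)|\le\Delta^{14t}\ \text{ whenever }|V_b\cap T|\ge t.
$$

*Proof.* Independently place each $j\in T$ in one of the sets $F_0,F_1,\dots$, choosing $F_i$ with probability $2^{-i-1}$. Independently choose $s_j$ uniformly among the levels other than $\theta_{ja}$.

Let $d_b=|V_b\cap T|$. If $d_b\ge t$, define $i\ge1$ by $2^{i-1}t\le d_b<2^it$, and consider three events.

1. Some $j\in V_b\cap F_i$ has $s_j=\theta_{jb}$. This fails with probability at most $\exp(-d_b2^{-i-1}/L)\le e^{-t/(4L)}$.
2. $|V_b\cap F_i|\le t$. Since $\mathbb E\,2^{|V_b\cap F_i|}\le e^{t/2}$, this fails with probability at most $(\sqrt e/2)^t\le e^{-t/8}$.
3. $|V_b\cap F_0|\ge d_b/4$. By Hoeffding's inequality, this fails with probability at most $e^{-t/8}$.

The failure probabilities sum to at most $3/4$ over all such $b$. Fix an outcome for which all the events hold.

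For $1\le i\le I$, apply Lemma 1 to $F_i$ and the classes with $2^{i-1}t\le d_b<2^it$. Let $h$ be the product of the resulting vectors. Then $h(a)=1$, and $h(b)=0$ for $t\le d_b<2^It$. The sets $F_i$ are disjoint, so Lemma 2 applies to every term in the expansion of $h$ and gives

$$
\|h\|_{T\setminus F_0}\le\Delta^{-t}\{m(1+3LH)^t\}^I\le\Delta^{-t}(2H)^{3tI}\le\Delta^{-7tI}. \tag{8}
$$

Here we used $m\le e^{t/8}$, $1+3LH\le7H^2$, $7e^{1/8}<8$ and $2H\le\Delta^{-2}$.

For each class with $d_b\ge2^It$, let $n_b=|V_b\cap F_0|$ and

$$
Z_b=\sum_{j\in V_b\cap F_0}\operatorname{sign}(\theta_{jb}-\theta_{ja})(R_j-\theta_{ja}).
$$

Then $E_aZ_b=0$ and $E_bZ_b\ge n_b\Delta$. Let $f$ be the indicator that $Z_b\le n_b\Delta/2$ for all these classes. Hoeffding's inequality gives $E_af\ge1-m\eta$, and $E_bf\le\eta$ for each such $b$, where

$$
\eta=\exp(-2^It\Delta^2/8)\le\Delta^{(7I+15)t}\le1/(2m).
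$$

The first inequality holds because, for $x=1/\Delta\ge3$, we have $(7I+15)\log x\le80x^2\le x^8/8\le2^I\Delta^2/8$.

Set $v(b)=h(b)E_bf/E_af$. The norm bound follows from (4) and (8). If $d_b\ge2^It$, then $|v(b)|\le2\eta\Delta^{-7tI}\le\Delta^{14t}$. If $t\le d_b<2^It$, then $v(b)=0$. ∎

**Proof of the theorem.** Let $S_1,S_2,S_3$ be disjoint item sets, each with one anchor per attribute. An antichain of $w$ attributes generates $2^w$ distinct down-sets, so $w\le\log_2m\le t/2$.

*Step 1: dividing the third set.* Fix a class $a$. Its fringe, in the sense of knowledge space theory (Doignon and Falmagne, 1999), consists of the maximal elements of $a$ and the minimal elements of $a^c$. Every other down-set $b$ differs from $a$ on the fringe. Indeed, a minimal element of $b\setminus a$ is minimal in $a^c$, and a maximal element of $a\setminus b$ is maximal in $a$.

Let $T_0\subseteq S_3$ be the anchors of the fringe. Then $|T_0|\le t$, and $T_0$ distinguishes $a$ from every other class.

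Split $S_3\setminus T_0$ into $T_1,T_2$ by fair coins. If $|\alpha\triangle\beta|\ge5t$, the classes $\alpha,\beta$ differ on at least $4t$ of these items. By Hoeffding's inequality, a given $T_i$ receives fewer than $t$ of them with probability at most $e^{-t/2}\le(4m)^{-4}$. We may therefore fix a split for which every such pair differs on at least $t$ items of each $T_i$.

We claim that

$$
\kappa(S_i\cup T_i)\le4\Delta^{-14t}(2H)^{3tI},\qquad i=1,2. \tag{9}
$$

Given (9), take $B=S_2\cup T_2$ in Definition 1. For $j\in T_0$, the set $B^c\setminus\{j\}$ contains $S_1\cup T_1$. Thus $\kappa$ is bounded by the right side of (9), whose logarithm is at most $CL\log(2H)\log(1/\Delta)\log m$.

*Step 2: nearby classes.* Fix $i$ and any class $\alpha$. Let $F\subseteq S_i$ consist of the anchors of the attributes in $\alpha$ and of the minimal elements of $\alpha^c$. For the anchor $j$ of $k\in\alpha$, let $s_j$ be its level in the class $\downarrow\! k\setminus\{k\}$. For the anchor $j$ of a minimal element of $\alpha^c$, let $s_j$ be its highest level. In both cases $s_j\ne\theta_{j\alpha}$.

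Every $\beta\ne\alpha$ has $\theta_{j\beta}=s_j$ for some $j\in F$. If $\beta\not\subseteq\alpha$, this holds because $\beta$ contains a minimal element of $\alpha^c$. If $\beta\subsetneq\alpha$, take $k$ minimal in $\alpha\setminus\beta$. Then $\beta$ contains every prerequisite of $k$ but not $k$ itself, so the anchor of $k$ takes its chosen level.

If $|\alpha\triangle\beta|<5t$, the two classes differ on at most $6t$ items of $F$, since both have the highest level on the anchors of $\alpha\cap\beta$. Lemma 1, centered at $\alpha$, now gives a vector $h_\alpha$ with $h_\alpha(\alpha)=1$ that vanishes on all such $\beta\ne\alpha$. It satisfies

$$
\|h_\alpha\|_{S_i}\le m(1+1/\Delta)^{6t}\le\Delta^{-13t}.
$$

*Step 3: all classes.* Let $v_\alpha$ be the vector of Lemma 3 for $\alpha$ and $T_i$, and put $g_\alpha=h_\alpha v_\alpha$. Then $g_\alpha(\alpha)=1$. Steps 1 and 2 give $|g_\alpha(\beta)|\le\Delta^t\le1/(2m)$ for every $\beta\ne\alpha$. By (4),

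$$
\|g_\alpha\|_{S_i\cup T_i}\le2\Delta^{-14t}(2H)^{3tI}.
$$

The matrix with rows $g_\alpha$ is within $1/2$ of the identity in the maximum row sum norm, so its inverse has norm at most two. Each unit vector is therefore a combination of the $g_\alpha$ whose coefficients have absolute sum at most two. This proves (9). ∎

### S3 Proof of Theorem 3

Put $r=\sqrt{D/N}$ and $u=r^2/M$, so that $\Lambda=\log(u/\rho)$. Condition (T3) gives $r\le\Delta/(24\omega)$. Together with (T1), (T2) and $\omega\ge1/p$, this yields

$$
r\le\tfrac1{12},\quad3r^2\le\tfrac{\Delta}{8\omega},\quad\rho<u\le\tfrac p4,\quad1\le\Lambda\le|\log\rho|,\quad\lambda_1\le\tfrac{Np}{512},\quad N\ge M+J.
$$

Also $J\ge3$, because $\kappa<\infty$.

The only probabilistic input is the following bracketing bound, in the style of Wong and Shen (1995).

**Lemma 4.** *With probability at least $1-1/N$, every $G$ with $M$ classes satisfies*

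$$
l_N(G)-l_N(G^0)\le D-\tfrac N4\|P_G-P_{G^0}\|_1^2. \tag{10}
$$

*Proof.* Cover the parameter space by at most $N^{3M(J+1)}$ cubes of side $N^{-3}$ in $[0,1]^{M(J+1)}$, each meeting it. For each cube, define $\bar P$ by replacing every $\pi_k$, $\theta_{jk}$ and $1-\theta_{jk}$ in $P_G$ by its maximum on the cube. Then $\bar P\ge P_G$ for $G$ in the cube, and the total mass of $\bar P$ is at most $e^{(M+J)/N^3}\le1+2/N^2$.

Let $A=\sum_R\sqrt{\bar P(R)P_{G^0}(R)}$. The Cauchy–Schwarz inequality and the standard comparison of Hellinger and $\ell_1$ distances give

$$
A\le\sum_R\sqrt{P_G(R)P_{G^0}(R)}+\frac{\sqrt2}N\le1-\frac18\|P_G-P_{G^0}\|_1^2+\frac{\sqrt2}N.
$$

The product of $\sqrt{\bar P/P_{G^0}}$ over the sample has mean $A^N$. Put $x=\{3M(J+1)+1\}\log N$. By Markov's inequality and a union bound, this product is at most $e^xA^N$ for all cubes with probability at least $1-1/N$. Taking logarithms proves (10), since $2x+2\sqrt2\le D$. ∎

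We work on this event. Pad $G^0$ with empty classes, let $\hat G$ be a maximizer, and put $\epsilon=\|P_{\hat G}-P_{G^0}\|_1$.

**Step 1: a first bound.** We have $\mathcal P_1(G^0)\le m|\log\rho|$, and (T3) gives $\lambda_2\mathcal P_2(G^0)\le\lambda_1\Lambda/2$. Optimality and (10) therefore imply

$$
N\epsilon^2/4+\lambda_1\mathcal P_1(\hat G)\le D+\lambda_1m|\log\rho|+\lambda_1\Lambda/2. \tag{11}
$$

The right side is at most $2m\lambda_1|\log\rho|$, so (T2) gives $\epsilon\le\Delta/(8\omega)$.

**Step 2: the large classes.** Order the fitted proportions decreasingly. Deleting classes of total mass $s$ and renormalizing changes the law by at most $2s$ in $\ell_1$. Keeping only the first $m-1$ classes, Theorem 1 gives $\epsilon+2M\hat\pi_m\ge\Delta/(2\omega)$. Hence $\hat\pi_m\ge\Delta/(6M\omega)$.

Suppose some $k>m$ had $\hat\pi_k>u$. By (T1),

$$
\mathcal P_1(\hat G)\ge m|\log\rho|-m\log(6M\omega/\Delta)+\Lambda\ge m|\log\rho|+2\Lambda/3.
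$$

Then (11) would give $\lambda_1\Lambda\le6D$, contrary to (T2). So every class $k>m$ has proportion at most $u$, and their total mass is at most $r^2$.

Apply Theorem 1 to the first $m$ classes, renormalized. After relabeling them, for $a\le m$,

$$
\max\big(|\hat\theta_{ja}-\theta_{ja}|,\ |\hat\pi_a/\pi_a-1|\big)\le\delta:=\omega(\epsilon+3r^2)\le\Delta/4. \tag{12}
$$

In particular $\hat\pi_a\ge p/2>\rho$. Unequal true parameters of an item keep their order, and their estimates differ by at least $\Delta/2\ge\tau$.

**Step 3: the rate.** The last fact gives $\mathcal P_2(\hat G)\ge\mathcal P_2(G^0)$. By (12), $\mathcal P_1(\hat G)\ge\mathcal P_1(G^0)-2m\delta$. Optimality and (T2) now yield

$$
l_N(\hat G)-l_N(G^0)\ge-2m\lambda_1\delta\ge-Nr(\epsilon+3r^2).
$$

With (10) and $r\le1/12$, this gives $\epsilon^2\le4r\epsilon+5r^2$. Hence $\epsilon\le5r$ and $\delta\le6\omega r$, which is the stated rate. It also gives $l_N(\hat G)\ge l_N(G^0)-6D$, so by (10),

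$$
l_N(G)-l_N(\hat G)\le7D\qquad\text{for every }G. \tag{13}
$$

**Step 4: no further class is selected.** A class with proportion just above $\rho$ pays almost no log penalty, so a separate argument is needed. Let $w_{ik}$ be the fitted posterior probability of class $k$ for subject $i$, and let $n_k=\sum_iw_{ik}$.

For $s>-1$, multiply $\hat\pi_k$ by $1+s$ and renormalize. The log-likelihood changes by

$$
\sum_i\log(1+sw_{ik})-N\log(1+s\hat\pi_k)\ \ge\ n_k\log(1+s)-Ns\hat\pi_k,
$$

where we used concavity. By (13), the right side is at most $7D$. For $k>m$, the choice $s=1$ gives $n_k\le8D/\log2<\lambda_1$. For $k=1$, the choice $s=-1/2$ gives $n_1\ge Np/4-7D>\lambda_1$.

If $\hat\pi_k>\rho$ for some $k>m$, move a small mass from class $k$ to class $1$. This leaves $\mathcal P_2$ unchanged, and the derivative of (2) is

$$
\frac{n_1-\lambda_1}{\hat\pi_1}-\frac{n_k-\lambda_1}{\hat\pi_k}>0.
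$$

This contradicts maximality. Exactly $m$ classes are therefore selected.

**Step 5: equal parameters are merged.** Fix $j$ and $a\le m$. By (12), $\hat\theta_{ja}\in[\Delta/2,1-\Delta/2]$. Adding $s$ to $\hat\theta_{ja}$ multiplies the likelihood of subject $i$ by $1+sc_i$, where

$$
c_i=\frac{w_{ia}(R_{ij}-\hat\theta_{ja})}{\hat\theta_{ja}(1-\hat\theta_{ja})},\qquad|c_i|\le2/\Delta.
$$

Take $s=\pm\Delta r$, and use (13) with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives

$$
\Big|\frac{\partial l_N}{\partial\theta_{ja}}(\hat G)\Big|=\Big|\sum_ic_i\Big|\le\frac{7D+4Nr^2}{\Delta r}=\frac{11\sqrt{ND}}\Delta<\lambda_2. \tag{14}
$$

Let $\mathcal C$ be the set of classes sharing one true level of item $j$, and suppose their estimates are not all equal. Let $\mathcal C^+\subsetneq\mathcal C$ be those with the largest estimate, and lower each of these estimates by a small $s>0$.

Differences within $\mathcal C$ are at most $2\delta\le\tau$. Every pair with one member in $\mathcal C^+$ and one in $\mathcal C\setminus\mathcal C^+$ therefore lowers $\mathcal P_2$ by $s$, and there are at least $|\mathcal C^+|$ such pairs. Pairs between $\mathcal C^+$ and selected classes outside $\mathcal C$ already pay the maximum $\tau$. By (14), the objective increases for small $s$, a contradiction. This proves the assertion about signs.

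**Step 6: the choice (3).** Since $m\le1/p$, taking $C$ large ensures that $Jm\omega/\Delta\le N^{0.01}$ and that $N$ exceeds any given absolute constant. Then

$$
M\ge m,\qquad N^{0.1}\le D\le N^{0.12},\qquad3m\log N\le\Lambda\le|\log\rho|\le N^{0.11}.
$$

Condition (T1) holds because $6M\omega/\Delta\le N$. In (T2), the lower bound is at most $12N^{0.12}$ and the upper bound is at least $N^{0.54}/2$. In (T3), the lower bounds on $\lambda_2$ and $\tau$ are at most $12N^{0.57}$ and $12N^{-0.43}$. Finally, $\Delta\ge N^{-0.01}$ and $Jm^2\lambda_2\tau\le N^{0.44}\le\lambda_1\Lambda$. ∎

### S4 Proof of Theorem 4

We use Le Cam's two-point argument. A method that distinguishes laws $P$ and $P'$ with probability at least $3/4$ under each requires $N\|P-P'\|_1\ge1$.

**Part (a).** Every item has the levels $(1\pm\Delta)/2$. The first model has $w$ unrelated attributes and uniform proportions. Each attribute has three items requiring it alone, and three final items require all $w$ attributes.

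The second model adds an attribute that has all the others as prerequisites, and the three final items require it. The full profile has proportion $2^{-w}$. A profile $\beta\subseteq[w]$ has proportion

$$
2^{-w}\Big[\mathbb I\{\beta\ne[w]\}+\tfrac12(-1)^{w-|\beta|}\Big].
$$

These proportions sum to one and are at least $2^{-w-1}$.

Let $\nu_\pm$ be the law of three independent responses at level $(1\pm\Delta)/2$. The two response laws differ by $2^{-w-1}(\nu_+-\nu_-)^{\otimes w}\otimes\nu_-$. Since $\|\nu_+-\nu_-\|_1\le6\Delta$, their distance is at most $(3\Delta)^w/2$, which proves (a).

**Part (b).** *Construction.* The Lagrange polynomials for the nodes $0,-1,-2$ are

$$
\ell_0(x)=\tfrac12(x+1)(x+2),\qquad\ell_1(x)=1-(1+x)^2,\qquad\ell_2(x)=\tfrac12x(x+1).
$$

Put $\psi(x)=\sqrt{1+\ell_2(x)}-1$. Then $\ell_1(\psi(x))=-\ell_2(x)$, and $|\psi(x)|\le|x|/2$ for $|x|\le1/2$. Define $x_1,\dots,x_{2n}$ by

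$$
x_n=\tfrac4{13},\qquad x_{n+1}=-\tfrac6{13},\qquad x_k=\psi(x_{k+1})\ \ (k<n),\qquad x_{k+1}=\psi(x_k)\ \ (k>n).
$$

Then $\ell_1(x_n)+\ell_1(x_{n+1})=0$, every $|x_k|\le1/2$, and $|x_1|,|x_{2n}|\le2^{-n}$.

The classes are $1,\dots,2n$ and one further class $*$. There are $2n$ pairs of identical items and three final items. Let $(u_k,v_k)=(0.2,0.4)$ for $k\le n$, and $(u_k,v_k)=(0.4,0.2)$ for $k>n$.

- On pair $k$, classes $b<k$ have level $u_k$ and classes $b>k$ have level $v_k$.
- On pair $k$, class $k$ has level $0.6$ in the first model and $0.6+0.2x_k$ in the second.
- Class $*$ has level $0.6$ on pair $n$ and $0.2$ on the other pairs.
- On the final items, class $*$ has level $0.6$ and all other classes have level $0.2$.

The second model has uniform proportions. In the first, the proportions are proportional to $\ell_0(x_k)\in[3/8,15/8]$ for class $k$ and to $1$ for class $*$. The bounds on $p$, $\Delta$ and the number of levels follow. Classes $n$ and $*$ share a level on pair $n$ in the first model only. That pair has three levels in one model and four in the other, so the equality patterns differ under every relabeling.

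*Conditions.* For $i=1,2$, let $S_i$ contain the $i$th item of each pair and the $i$th final item. In each model, $\Gamma$ is the same on $S_1$ and $S_2$. The classes $1,\dots,2n$ have distinct unit columns, and every final item distinguishes $*$ from all of them. Thus (I1) and (I2) hold.

To write either model with GDINA-type items, introduce an attribute for each item $j$ and each of its levels $s$. A class $b$ possesses this attribute when $\theta_{jb}\ge s$, and item $j$ requires all of its own attributes.

*Distance.* Let $P_k,P'_k$ be the laws of class $k$ in the two models. Let $\Phi_k$ be the product law with level $v_i$ on pairs $i\le k$, level $u_i$ on pairs $i>k$, and level $0.2$ on the final items.

The laws $P_k,P'_k,\Phi_{k-1},\Phi_k$ differ only on pair $k$, and the law of a pair is quadratic in its level. Lagrange interpolation gives, for $k\le n$,

$$
P'_k=\ell_0(x_k)P_k+\ell_2(x_k)\Phi_{k-1}+\ell_1(x_k)\Phi_k.
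$$

For $k>n$ the same identity holds with $\ell_1$ and $\ell_2$ exchanged. Summing over $k$ cancels $\Phi_1,\dots,\Phi_{2n-1}$. The response laws $P,P'$ of the two models therefore satisfy

$$
m(P'-P)=\ell_2(x_1)(\Phi_0-P)+\ell_2(x_{2n})(\Phi_{2n}-P).
$$

Hence $\|P'-P\|_1\le2^{2-n}/m\le2^{1-n}$, which proves (b). ∎
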